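# Learning Coalition-Based Interactions: Optimal Sample Complexity on Every Graph and SETH-Tight Bounds for Proper Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distribution-free PAC learning of networked systems in which a node takes state 1 when one of several disjoint coalitions of its inputs is unanimous. Adiga et al. (2020) bounded the number of examples by counting hypotheses and showed that proper learning is intractable. We determine both the sample complexity and, conditionally, the exponent of the running time. On every known graph with at least one edge, predicting entire successor configurations with error $\epsilon\le 1/8$ and failure probability $\delta\le 1/4$ takes $\Theta((\sum_v d_v\log(d_v+1)+\log(1/\delta))/\epsilon)$ examples, where $d_v$ is the degree of node $v$. Under the Strong Exponential Time Hypothesis (SETH), finding a consistent function of $q$ inputs takes time $q^{(1-o(1))q}$, which matches trying all partitions. If coalitions have at most $r$ members, for a fixed $r\ge2$, the time is $q^{(1-1/r\pm o(1))q}$. These time bounds hold even if any read-once DNF formula may be returned. Under randomized SETH, they also apply to PAC learners that return such formulas.

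## 1 Introduction

**Motivation.** People often respond to groups of their contacts rather than to individuals (Ugander et al. 2012). Adiga et al. (2020) modeled this behavior by **partitioned monotone DNF** (PM-DNF) functions. The inputs of a node are split into coalitions, and its next state is 1 exactly when all members of some coalition are in state 1. The learning task is to recover the hidden partitions from observed transitions.

Their treatment of the PAC model has three parts. First, counting shows that $O((|E|+n)\log(\Delta+1))$ examples suffice, for fixed $\epsilon$ and $\delta$, on a graph with $n$ nodes, edge set $E$ and maximum degree $\Delta$. Second, a reduction from hypergraph 2-colorability rules out efficient proper learning unless **NP** = **RP**. Third, an integer linear program (ILP) searches for a partition consistent with the examples.

This leaves two gaps. The sample bound has no matching lower bound. Also, a node with $q$ inputs has $q^{(1-o(1))q}$ possible partitions, while hypergraph 2-colorability on $q$ elements needs only about $2^q$ steps. Many partitioning problems, including graph coloring, can be solved in about $2^q$ steps (Björklund, Husfeldt, and Koivisto 2009), so one might expect a similar improvement here.

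We close both gaps, the second under SETH. The common idea is that a partition of $q$ inputs can store almost $q\log q$ bits so that each bit is read by a single example. The disjunction over coalitions then lets one example evaluate a clause on the stored bits.

**Summary of results.** Let $W(G)=\sum_v d_v\log(d_v+1)$.

1. *Dimension of one local function.* PM-DNF functions with $q$ inputs have VC dimension $(1-o(1))\,q\log q$. With coalitions of at most $r$ members, for fixed $r\ge2$, the dimension is $(1-1/r\pm o(1))\,q\log q$ (Theorem 1).

2. *Sample complexity on every graph.* The Natarajan dimension of the systems on $G$ is $\Theta(W(G))$. It is $(1-o(1))W(G)$ as the average degree grows (Theorem 2). If $G$ has an edge, $\epsilon\le1/8$ and $\delta\le1/4$, the sample complexity is $\Theta((W(G)+\log(1/\delta))/\epsilon)$, even for improper learners (Theorem 3).

3. *Time for consistent learning.* Under SETH, no algorithm for the problem addressed by the ILP runs in time $q^{(1-\gamma)q}$, for any $\gamma>0$. We also obtain the exact exponent for every fixed bound on coalition size. For a fixed number $k\ge k_0(\gamma)$ of coalitions, time $k^{(1-\gamma)q}$ is impossible (Theorem 4). Some loss is unavoidable in this last bound, since a base smaller than $k$ is achievable for each fixed $k\ge3$ (Proposition 1).

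4. *Time for PAC learning.* Under randomized SETH, a learner that returns read-once DNF local functions cannot run in time $\Delta^{(1-\gamma)\Delta}\,\mathrm{poly}(n)$, even on forests with $\epsilon=\delta=1/3$. Time $\Delta^{\Delta}\,\mathrm{poly}(n)$ suffices (Theorem 5).

**Related work.** The Natarajan dimension of networked systems has been studied for threshold functions. Qiu et al. (2024), improving on Adiga et al. (2019), showed that on a single-layer network it equals the number of unknown thresholds. The closest precedent for Theorem 1 is due to Schmitt (1999), who proved that nonoverlapping threshold networks have VC dimension $\Theta(q\log q)$. That class is larger than ours, so his statement implies neither a lower bound for PM-DNF nor the leading constant. To pass from dimension to sample complexity, we use the standard arguments of Blumer et al. (1989) and Ehrenfeucht et al. (1989).

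NP-hardness of proper learning, including for $k$-term DNF and read-once formulas, goes back to Pitt and Valiant (1988). Recent work derives superpolynomial lower bounds from the randomized Exponential Time Hypothesis (ETH) for decision trees, DNF and monotone classes (Koch, Strassle, and Tan 2023; Bshouty 2023; Cavalar et al. 2026). Those results allow richer hypotheses than ours, and their bounds are at most quasi-polynomial. A restriction on the hypotheses is necessary for our time bounds. PM-DNF functions can be learned improperly in time $2^{\tilde O(q^{1/3})}$ (Klivans and Servedio 2004), and in time $q^{O(r)}$ when coalitions have at most $r$ members (Valiant 1984).

Lower bounds of the form $2^{\Omega(q\log q)}$ under ETH are known for several combinatorial problems (Lokshtanov, Marx, and Saurabh 2018; Cygan et al. 2017). We borrow two ideas from the subgraph isomorphism bound of Cygan et al.: grouping variables by means of a coloring, and guessing how often each value is used. Their bound leaves the constant in the exponent undetermined, whereas our encoding loses only a lower-order term. To our knowledge, no superexponential lower bound was previously known for properly learning read-once DNF.

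## 2 Definitions and Problem Formulations

Logarithms are to base 2. We identify a Boolean assignment with the set of variables that have value 1. The notation $O^*$ hides factors polynomial in the input size.

**Local functions and systems.** A partition of a set of inputs into nonempty **blocks** (coalitions) defines the PM-DNF function $f$ with $f(S)=1$ iff $S$ contains a block. A **read-once DNF** is a DNF formula in which each variable occurs at most once, negated or not. Every PM-DNF function has such a formula.

Let $G(V,E)$ be an undirected graph. Write $N(v)$ for the neighbors of $v$, and let $N[v]=N(v)\cup\{v\}$. A **PM-DNF-SyDS** (synchronous dynamical system) on $G$ assigns to each node $v$ a PM-DNF function $f_v$ with inputs $N[v]$. The **successor** of a configuration $C\subseteq V$ is $\{v: f_v(C\cap N[v])=1\}$. Let $\mathcal H(G)$ be the set of these systems.

**Fact 1.** *There are at most $q!\le q^{q-1}$ PM-DNF functions with $q$ inputs. At most $k^q$ of them have $k$ blocks, and at most $2^q q^{(1-1/r)q}$ have all blocks of size at most $r$. Each class can be enumerated within its bound, up to a polynomial factor.*

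For the first bound, place the inputs one at a time. For the last, choose the smallest element of each block, and then assign each of the at most $(1-1/r)q$ other inputs to a chosen element. The first bound gives $\log|\mathcal H(G)|\le W(G)$.

**PAC model.** The learner knows $G$. It receives configurations drawn independently from an unknown distribution, together with their successors. The **error** of a hypothesis is the probability that it mispredicts the successor at one or more nodes. Let $\mathcal M_G(\epsilon,\delta)$ be the least number of examples with which some learner achieves error at most $\epsilon$ with probability at least $1-\delta$, for every target and distribution. In this definition the hypothesis may be any map on configurations.

A set of configurations is **shattered** if each of them has two distinct candidate successors, and every selection of candidates is realized by a system in $\mathcal H(G)$. The **Natarajan dimension** $\mathrm{Ndim}(G)$ is the largest size of a shattered set (Natarajan 1989). For a single Boolean function, the same definition gives the VC dimension.

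An example for a single function is **positive** or **negative** according as its label is 1 or 0. The problem **CL-PMDNF** of Adiga et al. (2020) asks whether a given set of examples is consistent with a PM-DNF function that has a given number $k$ of blocks.

**Layouts and probes.** All our lower bounds use the following construction.

**Definition 1.** An **$(m,s)$-layout** consists of disjoint sets $A,Q_1,\dots,Q_s$ of $m$ inputs each. The elements of $A$ are **anchors**, the sets $Q_i$ are **pools**, and $Q=\bigcup_i Q_i$. A partition of the layout is **transversal** if each block has the form $B_a=\{a,y_{a,1},\dots,y_{a,s}\}$, with $a\in A$ and $y_{a,i}\in Q_i$.

Suppose each anchor $a$ has a labeling $\lambda_a:Q\to\{0,1\}^b$. An **address** is a triple $(a,i,t)$ with $a\in A$, $1\le i\le s$ and $1\le t\le b$. For $\sigma\in\{0,1\}$, define the **probe**
$$S(a,i,t,\sigma)=\{a\}\cup(Q\setminus Q_i)\cup\{y\in Q_i:\lambda_a(y)_t=\sigma\}.$$
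The only block of a transversal partition that can lie in this probe is $B_a$. Hence
$$S(a,i,t,\sigma)\text{ contains a block}\iff \lambda_a(y_{a,i})_t=\sigma. \tag{1}$$
We think of $\lambda_a(y_{a,i})_t$ as the bit stored at address $(a,i,t)$.

**Example 1.** Let $A=\{a_1,a_2\}$ and $Q_1=\{y_0,y_1\}$, where both anchors give $y_j$ the label $j$. The probe $\{a_1,y_1\}$ has value 0 under $a_1y_0+a_2y_1$ and value 1 under $a_1y_1+a_2y_0$. Thus $a_1$ can store either bit, but $a_2$ must then store the opposite bit. Sections 3 and 4 remove this dependence in two different ways.

## 3 Bounds on the Number of Examples

### 3.1 A single local function

We first show that if a few anchors are left unused, the others can store arbitrary words.

**Lemma 1.** *Let $m\ge2^{10}$, $L=\log m$, $m'=\lfloor m-m/L\rfloor$ and $b=\lfloor L-2\log L-2\rfloor$. Let $Y$ be a set of size $m$. There are maps $\lambda_1,\dots,\lambda_{m'}:Y\to\{0,1\}^b$ with the following property. For all words $\omega_1,\dots,\omega_{m'}\in\{0,1\}^b$, there are distinct $y_1,\dots,y_{m'}\in Y$ with $\lambda_a(y_a)=\omega_a$ for every $a$.*

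**Proof.** Choose all labels independently and uniformly. Suppose the property fails. By Hall's theorem, there are a set $J$ of $j\ge1$ indices, words $(\omega_a)_{a\in J}$, and a set $T\subseteq Y$ of size $j$, such that $\lambda_a(y)\ne\omega_a$ for all $a\in J$ and $y\notin T$.

We have $|Y\setminus T|\ge m/L$ and $2^b\le m/(4L^2)$. For fixed $J$, words and $T$, this event therefore has probability at most
$$(1-2^{-b})^{jm/L}\le e^{-4Lj}\le m^{-4j}.$$
There are at most $m^j\cdot2^{bj}\cdot m^j\le m^{3j}$ such choices. The property thus fails with probability at most $\sum_{j\ge1}m^{-j}<1$. ■

**Lemma 2.** *For $m\ge2^{10}$, the transversal partitions of an $(m,s)$-layout shatter a set of at least $sm(\log m-2\log\log m-5)$ probes.*

**Proof.** Select $m'$ anchors and use the labelings of Lemma 1 on each pool. Consider the $sm'b$ probes $S(a,i,t,1)$ with $a$ selected. A choice of values for these probes specifies a word $\omega_{a,i}$ for each selected anchor and each pool.

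Lemma 1 gives, in each pool, distinct elements $y_{a,i}$ with $\lambda_a(y_{a,i})=\omega_{a,i}$. Match the remaining elements of each pool arbitrarily to the other anchors. By (1), the resulting partition has the required values. Finally,
$$m'b\ge(m-m/L-1)(L-2\log L-3)\ge m(L-2\log L-5).\qquad■$$

**Theorem 1.** *The VC dimension of PM-DNF functions with $q$ inputs is between $q\log q-O(q\log\log q)$ and $q\log q$. For fixed $r\ge2$, the subclass with blocks of size at most $r$ has VC dimension $(1-1/r)\,q\log q\pm O(q\log\log q)$.*

**Proof.** The upper bounds follow from Fact 1. For the lower bounds, apply Lemma 2 with $m=\lfloor q/(s+1)\rfloor$. Take $s=\lceil\log q\rceil$ for the whole class and $s=r-1$ for the subclass. Inputs outside the layout form singleton blocks and are 0 in every probe. ■

### 3.2 All local functions

One configuration is an input to every local function, so the dimensions of different nodes need not add up. We make them add up by giving each node some singleton blocks, called guards. While one node is being probed, a guard of every other varying node will be in state 1. That node's output is then 1 whatever its remaining blocks are.

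**Theorem 2.** *There is an absolute constant $c_0>0$ such that every graph $G$ satisfies*
$$c_0W(G)\le\mathrm{Ndim}(G)\le\log|\mathcal H(G)|\le W(G).$$
*If the average degree $\bar d$ is at least 4, then*
$$\mathrm{Ndim}(G)\ge\Big(1-O\Big(\frac{\log\log\bar d}{\log\bar d}\Big)\Big)W(G).$$

**Proof.** The upper bounds follow from counting. Let $d_0$ be a sufficiently large integer constant, and call $v$ *large* if $d_v\ge d_0$. For large $v$, put
$$s_v=\lceil\log d_v\rceil,\qquad m_v=\lfloor d_v/(s_v+2)\rfloor.$$
The choice of $d_0$ ensures $s_v\ge6$, $m_v\ge\max\{2^{10},s_v+2\}$ and $16d_v2^{-m_v}\le1/d_v$.

*Step 1: Choosing the guards.* Independently for each large $v$, split $N(v)$ uniformly at random into an $(m_v,s_v)$-layout $A_v,Q_{v,1},\dots,Q_{v,s_v}$ and a set $\Gamma_v$ of guards. Then $m_v\le|\Gamma_v|\le2m_v$. For each $i$, the set
$$Z_{v,i}=A_v\cup\Gamma_v\cup Q_{v,i}$$
is a uniformly random subset of $N(v)$ of a fixed size. Its density in $N(v)$ is at most $\rho_v=4/(s_v+2)\le1/2$.

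For adjacent large nodes $u$ and $v$, say that $v$ *spoils* $u$ if $\Gamma_u\setminus\{v\}\subseteq Z_{v,i}$ for some $i$. Condition on the split at $u$. The set $\Gamma_u\setminus\{v\}$ is now fixed and has at least $m_u-1$ elements. So $v$ spoils $u$ with probability at most
$$s_v\rho_v^{\,m_u-1}\le4\cdot2^{-(m_u-2)}=16\cdot2^{-m_u}.$$

Call a large node *good* if no neighbor spoils it. By a union bound, $u$ is good with probability at least $1-1/d_u$. Lemma 2 supplies
$$\kappa_v\ge d_v\log d_v-O(d_v\log\log d_v)$$
probes at each large node $v$, and $\kappa_v$ depends only on $d_v$. Fix splits for which
$$\sum_{v\text{ good}}\kappa_v\ge\sum_{v\text{ large}}(1-1/d_v)\kappa_v. \tag{2}$$

*Step 2: Shattering.* Let every node that is not good use the OR function. A good node $v$ uses any transversal partition of its layout, together with the singleton blocks $\{v\}$ and $\{x\}$ for $x\in\Gamma_v$.

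For each good $v$ and each of its $\kappa_v$ probes $S=S(a,i,t,1)$, form the configuration
$$C=S\cup(V\setminus N[v]).$$
None of the singleton blocks of $v$ lies in $C$, so the next state of $v$ is the value of the probe. All nodes in state 0 belong to $\{v\}\cup Z_{v,i}$.

Let $u\ne v$ be good. If $u\notin N(v)$, then $C$ contains the block $\{u\}$. If $u\in N(v)$, then $v$ does not spoil $u$, so $C$ contains a guard of $u$. In both cases the next state of $u$ is 1. Nodes that are not good have fixed functions.

The successor of $C$ is therefore fixed except at $v$. Since partitions at different good nodes can be chosen independently, Lemma 2 shows that all these configurations together are shattered. By (2),
$$\mathrm{Ndim}(G)\ge\sum_{v\text{ large}}\big(d_v\log(d_v+1)-O(d_v\log\log d_v)\big). \tag{3}$$

*Step 3: Small degrees.* For $d_0$ large enough, (3) is at least half the contribution of the large nodes to $W(G)$. The nodes with $1\le d_v<d_0$ include an independent set $I$ containing at least a $1/d_0$ fraction of them. Let each node in $I$ use either AND or OR, and let all other nodes use OR.

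For $u\in I$, the successor of $V\setminus\{u\}$ reveals the choice at $u$ and does not depend on the other choices. Hence $\mathrm{Ndim}(G)\ge|I|$. Each node that is not large contributes at most $d_0\log d_0$ to $W(G)$, and isolated nodes contribute nothing. This proves $\mathrm{Ndim}(G)\ge c_0W(G)$.

*Step 4: The leading constant.* By (3),
$$W(G)-\mathrm{Ndim}(G)=O\Big(\sum_v d_v\log\log(d_v+3)\Big).$$
Put $\mu=W(G)/(2|E|)$. Convexity of $x\log(x+1)$ gives $\mu\ge\log\bar d$. Jensen's inequality, with weights $d_v/(2|E|)$, bounds the sum above by $2|E|\log(\mu+1)$. The relative loss is thus $O(\log(\mu+1)/\mu)$, which gives the last claim. ■

**Theorem 3.** *For every graph $G$ with at least one edge, $0<\epsilon\le1/8$ and $0<\delta\le1/4$,*
$$\mathcal M_G(\epsilon,\delta)=\Theta\Big(\frac{W(G)+\log(1/\delta)}{\epsilon}\Big),$$
*with absolute implied constants. Any consistent proper learner attains the upper bound.*

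**Proof.** A consistent learner needs at most $\lceil(\ln|\mathcal H(G)|+\ln(1/\delta))/\epsilon\rceil$ examples (Haussler 1988). This gives the upper bound.

For the lower bound, take a shattered set $C_1,\dots,C_D$ with $D\ge c_0W(G)>0$. Choose the target by selecting a candidate successor for each $C_j$ independently and uniformly. The all-ones configuration has the same successor in every system, so it is not one of the $C_j$.

Give each $C_j$ probability $8\epsilon/D$, and put the remaining probability on the all-ones configuration. With at most $D/(32\epsilon)$ examples, each $C_j$ is unseen with probability at least $3/4$. If unseen, it is mispredicted with probability at least $1/2$. The total weight of mispredicted $C_j$ thus has mean at least $3\epsilon$, and it never exceeds $8\epsilon$. It therefore exceeds $\epsilon$ with probability at least $2/7>\delta$. Hence $\mathcal M_G>D/(32\epsilon)$.

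Next, give $C_1$ probability $4\epsilon$ and put the rest on the all-ones configuration. With $M$ examples, the learner fails with probability at least $\frac12(1-4\epsilon)^M\ge\frac12e^{-8\epsilon M}$. Hence $\mathcal M_G\ge\ln(1/(2\delta))/(8\epsilon)$. The two bounds together prove the theorem. ■

In particular, the bound of Adiga et al. (2020) is optimal on regular graphs of positive degree. On any graph, it can be improved to $W(G)$ and no further.

## 4 Bounds on the Running Time

### 4.1 Encoding satisfiability

SETH states that for each $\eta>0$ there is a $w$ such that satisfiability of $w$-CNF formulas with $p$ variables cannot be decided in time $O^*(2^{(1-\eta)p})$. ETH states that, for some $\eta>0$, 3-CNF satisfiability cannot be decided in time $O^*(2^{\eta p})$. The randomized versions also exclude bounded-error algorithms. We use the following result.

**Sparsification Lemma** (Impagliazzo, Paturi, and Zane 2001; Impagliazzo and Paturi 2001). *For all $w$ and $\eta>0$ there is a constant $c$ with the following property. In time $O^*(2^{\eta p})$, a $w$-CNF formula with $p$ variables can be written as a disjunction of at most $2^{\eta p}$ $w$-CNF formulas on the same variables. In each of them, every variable occurs in at most $c$ clauses.*

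We may assume that no clause mentions a variable twice. Greedy coloring then splits the variables of each resulting formula into $g\le cw$ nonempty groups, so that no clause contains two variables of one group. We call such a formula **grouped**.

Each group will be stored in its own layout. To avoid the dependence seen in Example 1, we guess how many times each word is stored in each pool.

**Lemma 3.** *Let $\varphi$ be a grouped formula with groups $U_1,\dots,U_g$. Let $b,m_j,s_j\ge1$ and $z\ge0$ be integers with $m_js_jb\ge|U_j|$ for every $j$. Put $q=z+\sum_jm_j(s_j+1)$. One can list at most*
$$2^{\sum_js_j(m_j+2^b)}$$
*example sets on $q$ inputs, in time polynomial in $q$, $2^b$ and the size of $\varphi$ per set, so that the following hold.*

*(i) If $\varphi$ is satisfiable, some listed set is consistent with a PM-DNF function that has $m_j$ blocks of size $s_j+1$ for each $j$, and $z$ singleton blocks.*

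*(ii) If some listed set is consistent with a read-once DNF, then $\varphi$ is satisfiable.*

**Proof.** Create disjoint layouts, the $j$th being an $(m_j,s_j)$-layout. Add $z$ further inputs, which will be 0 in every example. Assign the variables of $U_j$ to distinct addresses of layout $j$.

All anchors use one common labeling $\lambda$. Order the elements of each pool, and let $\lambda$ range over all labelings that are lexicographically nondecreasing on each pool. A pool of size $m$ has $\binom{m+2^b-1}{m}\le2^{m+2^b}$ such labelings. We produce one example set for each $\lambda$.

Suppose the variable of a literal $\ell$ has address $(a,i,t)$, and $\ell$ is true when that variable equals $\sigma$. Let $S_\ell=S(a,i,t,\sigma)$, a subset of the layout containing $a$. For an anchor $a$, let $P_a$ consist of $a$ and all the pools of its layout. The examples are as follows.

- **(E1)** For each anchor $a$, the set $P_a$ is positive.
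- **(E2)** For each anchor $a$, the set $P_a\setminus\{a\}$ is negative. So is $P_a\setminus Q_i$, for each pool $Q_i$ of its layout.
- **(E3)** For each clause $K$, the set $S_K=\bigcup_{\ell\in K}S_\ell$ is positive.
- **(E4)** For each clause $K$, the set obtained by deleting all anchors from $S_K$ is negative.

*Proof of (i).* Fix a satisfying assignment. For an anchor $a$ and a pool $Q_i$ of its layout, let $\omega_{a,i}$ be the word whose $t$th bit is the value of the variable at address $(a,i,t)$. Use 0 at unused addresses.

Label each pool $Q_i$ by the sorted list of the words $\omega_{a,i}$, with multiplicities. This is one of the listed labelings. For it, there are bijections $a\mapsto y_{a,i}$ with $\lambda(y_{a,i})=\omega_{a,i}$. Take the resulting transversal partitions, and make the $z$ further inputs singleton blocks.

The set $P_a$ contains $B_a$, so (E1) holds. The set $P_a\setminus Q_i$ has $a$ as its only anchor and omits $y_{a,i}$, so it contains no block. The other negative examples contain no anchor. Thus (E2) and (E4) hold. Every clause has a true literal $\ell$, and $S_\ell$ contains a block by (1). This gives (E3).

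*Proof of (ii).* Let $h$ be a read-once DNF consistent with the set produced for $\lambda$. We use one observation. If $S'\subseteq S$ and $h(S')=0$, then every term of $h$ satisfied by $S$ contains an unnegated variable from $S\setminus S'$.

For each anchor $a$, (E1) gives a term $T_a$ satisfied by $P_a$. By (E2) and the observation, $T_a$ contains $a$ unnegated. It also contains an unnegated variable $y_{a,i}$ from every pool $Q_i$ of its layout; fix one such variable per pool. Give the variable of $\varphi$ at address $(a,i,t)$ the value $\lambda(y_{a,i})_t$.

Consider a clause $K$. By (E3), some term $T$ is satisfied by $S_K$. By (E4) and the observation, $T$ contains an anchor $a\in S_K$. Since $h$ is read-once, $T=T_a$.

Because $\varphi$ is grouped, exactly one literal $\ell$ of $K$ has its probe in the layout of $a$. Its probe has the form $S(a,i,t,\sigma)$. As $S_K$ satisfies $T_a$, this probe contains $y_{a,i}$. Therefore $\lambda(y_{a,i})_t=\sigma$, and $\ell$ is true. Every clause is thus satisfied. ■

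### 4.2 Lower bounds for consistent learning

Let $\mathcal C$ be a class of PM-DNF functions. A **tester for $\mathcal C$** must accept every example set consistent with a member of $\mathcal C$. It must reject every example set consistent with no read-once DNF. On other sets it may give either answer.

An algorithm for CL-PMDNF yields a tester, by trying all $k$ if necessary. So does an algorithm that finds a consistent read-once DNF whenever a member of $\mathcal C$ is consistent.

**Theorem 4.** *Assume SETH, and let $0<\gamma<1$.*

*(a) For every fixed $r\ge2$, PM-DNF functions with blocks of size at most $r$ have no tester running in time $O^*(q^{(1-\gamma)(1-1/r)q})$.*

*(b) The class of all PM-DNF functions has no tester running in time $O^*(q^{(1-\gamma)q})$.*

*(c) There is a $k_0$ such that, for every fixed $k\ge k_0$, PM-DNF functions with exactly $k$ blocks have no tester running in time $O^*(k^{(1-\gamma)q})$.*

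*Under ETH alone, there is no tester running in time $O^*(2^{o(q\log q)})$, even for blocks of size at most 2. Under the randomized hypotheses, all these statements hold for bounded-error testers.*

**Proof.** By SETH, fix $w$ such that $w$-CNF satisfiability has no $O^*(2^{(1-\gamma/4)p})$ algorithm. Apply the Sparsification Lemma with $\eta=\gamma/4$. The resulting formulas have at most $g_0=cw$ groups, and $g_0$ depends only on $\gamma$.

It suffices to decide each grouped formula in time $O^*(2^{(1-\gamma/2)p})$. We do this by running the tester on every set listed in Lemma 3. By (i) and (ii), the formula is satisfiable iff some run accepts.

(a) Take
$$b=\lfloor\log(p/\log p)\rfloor,\qquad s_j=r-1,\qquad m_j=\Big\lceil\frac{|U_j|}{(r-1)b}\Big\rceil,\qquad z=0.$$
Since $g\le g_0$ is bounded,
$$q=(1+o(1))\,\frac{r}{r-1}\cdot\frac{p}{\log p},\qquad\text{so}\qquad(1-1/r)\,q\log q=(1+o(1))\,p.$$
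There are at most $2^{q+g_0r2^b}=2^{o(p)}$ example sets. Each is tested in time $2^{(1-\gamma+o(1))p}$, which meets the required bound.

(b) For $r\ge2/\gamma$, we have $1-\gamma\le(1-\gamma/2)(1-1/r)$. A tester as in (b) would therefore contradict (a) with $\gamma/2$ in place of $\gamma$.

(c) For $k\ge2g_0$, take
$$m_j=m=\lfloor k/g_0\rfloor,\qquad b=\lfloor\log m\rfloor,\qquad s_j=\Big\lceil\frac{|U_j|}{mb}\Big\rceil,\qquad z=k-gm.$$
The function in Lemma 3(i) has exactly $k$ blocks, and $q\le p/b+2k$. Since $2^b\le m$, there are at most $4^q$ example sets. For fixed $k$, the total time is
$$O^*\big(2^{(2+(1-\gamma)\log k)\,p/b}\big).$$
We have $b\ge\log k-\log g_0-2$. Hence the coefficient of $p$ in the exponent is at most $1-\gamma/2$ once $k$ exceeds a constant depending only on $\gamma$.

For the ETH statement, use the parameters of (a) with $w=3$, $r=2$ and any $\eta>0$. Then $q\log q=O(p)$, so each grouped formula is decided in time $2^{o(p)}$. This decides 3-CNF satisfiability in time $O^*(2^{2\eta p})$ for every $\eta>0$, contradicting ETH.

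For a bounded-error tester, repeat each run $O(p)$ times and take the majority. A union bound then covers all $2^{O(p)}$ example sets. ■

By Fact 1, enumeration matches each of (a), (b) and (c), apart from the factor $1-\gamma$ in the exponent. The instances in (a) and (b) have only $O(q\log q)$ examples.

The next result shows that $k_0$ in (c) must depend on $\gamma$.

**Proposition 1.** *For each fixed $k\ge3$, CL-PMDNF can be solved in time $O^*(c_k^{\,q})$, where $c_k=(k^k-1)^{1/k}<k$.*

**Proof.** View a partition as a coloring of the inputs that uses all $k$ colors. The function is 0 on an example iff the inputs with value 0 include every color. A positive example therefore requires that no $k$ of its zero inputs have distinct colors. List all these $k$-sets; there are at most $q^k$.

Maintain a partial coloring, and abandon it if a listed set has received $k$ distinct colors. Suppose a listed set has $j\ge1$ uncolored elements and no repeated color. Branch on the colorings of these $j$ elements that create a repeated color in the set. There are at most $k^j-1\le c_k^j$ branches.

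When branching stops, every extension of the partial coloring satisfies all positive examples. It remains to make each color class nonempty and to make it meet the zero inputs of every negative example. These are separate conditions on the $k$ classes, each checkable in polynomial time.

A set of $q'$ elements can be partitioned subject to such conditions in time $O^*(2^{q'})$, by the set partitioning algorithm of Björklund, Husfeldt, and Koivisto (2009). Apply it to the uncolored inputs. Since $2\le c_k$, the total time is $O^*(c_k^{\,q})$. ■

### 4.3 Lower bounds for PAC learning

**Theorem 5.** *Assume randomized SETH, and let $0<\gamma<1$ and $\delta=1/3$.*

*(a) No algorithm PAC learns PM-DNF functions with $q$ inputs, using read-once DNF hypotheses, in time $q^{(1-\gamma)q}\,\mathrm{poly}(1/\epsilon)$.*

*(b) No algorithm PAC learns PM-DNF-SyDSs on forests with $\epsilon=1/3$, returning a read-once DNF over $N[v]$ for each node $v$, in time $\Delta^{(1-\gamma)\Delta}\,\mathrm{poly}(n)$.*

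*For targets with blocks of size at most a fixed $r\ge2$, both statements hold with the exponent multiplied by $1-1/r$. Unconditionally, PM-DNF-SyDSs on any graph can be properly learned in time $\Delta^\Delta\,\mathrm{poly}(n,1/\epsilon)$.*

**Proof.** We turn a learner into a tester for a given set of $M$ examples on $q$ inputs. The tester stops the learner when its time bound expires. It accepts only if a returned formula is a read-once DNF consistent with all $M$ examples. It therefore never accepts a set that it must reject. Suppose from now on that the set is consistent with a function $f$ in the target class.

For (a), use the uniform distribution on the examples and $\epsilon=1/(2M)$. With probability at least $2/3$, the hypothesis is consistent with all of them.

For (b), let $G$ consist of $M$ disjoint stars with $q$ nodes each. Then $n=Mq$ and $\Delta=q-1$. Identify the nodes of each star with the $q$ inputs. The target uses $f$ at every center and OR at every leaf. To draw a configuration, choose one of the $M$ examples independently and uniformly for each star. Its successor can be computed from the given labels.

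If the hypothesis at every center is inconsistent with the example set, the whole successor is predicted correctly with probability at most $(1-1/M)^M<1/2$. The error then exceeds $1/3$. So, with probability at least $2/3$, some center receives a consistent formula.

In both cases we obtain a bounded-error tester that contradicts Theorem 4(b). For blocks of size at most $r$, it contradicts Theorem 4(a).

For the upper bound, draw the number of examples given by the counting bound in the proof of Theorem 3. At each node, try all of the at most $(\Delta+1)!\le(\Delta+1)\Delta^\Delta$ partitions until a consistent one is found. ■

## 5 Future Work

For a single local function, Theorem 5 needs an inverse-polynomial $\epsilon$; constant error is handled only for networks. It would be useful to know whether SETH gives the same exponent for one function at constant error. Our decoding argument also relies on each anchor occurring in only one term. Extending it to read-once formulas of arbitrary depth, or to read-twice DNF, would require a further idea. Finally, for a fixed number $k$ of coalitions, the best base of the running time is $k^{1-o(1)}$ under SETH and is below $k$ for $k\ge3$. Its exact value remains open.
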